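# Predicting with Miscoded Features: Dimension-Free Transfer from a Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small hospital can borrow a risk score from a large hospital (the *proxy*) and correct it with its own records (the *gold* data). Bastani (2021) showed that little gold data is needed if the two coefficient vectors differ in few coordinates. One motivation for that assumption was that hospitals record a few features differently. We ask what can be learned under this mechanism itself. It does not produce a sparse bias: one noisier feature can move all $d$ coefficients, and we prove that even the exact proxy coefficients then fail to improve the worst-case rate of gold data alone. The proxy covariance matrix is far more useful. Suppose that $s$ unknown features are recorded with a different gain, and that every feature may have a different noise level. For well-conditioned subgaussian data, with $n_g$ gold and $n_p$ proxy observations, we show that the minimax squared error has order
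$$\min\Big\{1,\ \frac{s}{n_g}\log\frac{e\min\{d,n_g\}}{s}+\frac{d}{n_p}\Big\}.$$
Thus the required amount of gold data is bounded independently of $d$. We attain this rate in polynomial time, although the underlying sparse regression need not satisfy a compatibility condition. Our proof rests on the fact that a ridge regression with a *complex* penalty reveals the relevant gains through a strongly monotone variational inequality.

## 1. Introduction

A predictive model is fitted to what an organization writes down. Two organizations can serve the same population and still need different models because their recording practices differ. The one with less data must then decide what to borrow from the other.

**Example 1 (Medical Coding).** Bastani (2021, Section 5.3) transfers a diabetes risk score between healthcare providers. The obesity code appears for 5.6% of proxy patients and 0.9% of gold patients, although measured BMIs are comparable. The code for impaired fasting glucose shows a similar gap. Both discrepancies are attributed to the habits of physicians and coders.

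Such findings motivate the *sparse bias* model, in which $\delta^*=\beta^*_{gold}-\beta^*_{proxy}$ has $s$ nonzero entries. Bastani's joint estimator runs a LASSO centered at the proxy coefficients. Its gold sample size grows only logarithmically with the number of features $d$, and the proxy hospital shares nothing but its fitted model.

However, a change in how few features are recorded need not be a change in few coefficients. When a code becomes less reliable, the best predictor moves weight onto the features that help reconstruct it. Let $\Omega$ be the inverse covariance matrix of the proxy features. If the gold hospital adds independent noise of variance $v$ to feature $j$, the Sherman–Morrison formula gives
$$\delta^*=-\frac{v\,\beta^*_{proxy,j}}{1+v\,\Omega_{jj}}\;\Omega e_j ,$$
which is dense in general. This spillover is classical in the theory of measurement error (Carroll et al. 2006).

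This raises a question: *if the sparsity lies in the recording process, how much gold data is needed, and what must the proxy hospital share?*

We find that sharing coefficients no longer helps in the worst case, while sharing the covariance matrix removes even the logarithmic dependence on $d$. The logarithm disappears because a miscoded feature matters only when the predictor relies on it, and a bounded predictor relies heavily on few features.

The main difficulty is computational. The correction to be learned is sparse in a dictionary made of coordinate vectors and columns of the proxy covariance matrix. This dictionary can be collinear even for well-conditioned features, so the usual fast rates for the LASSO do not apply. For arbitrary dictionaries, there is evidence that fast rates are computationally out of reach (Zhang et al. 2014). We get around this by estimating ridge regressions with complex penalties and averaging them over a circle.

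### 1.1. Recording Differences in the Literature

Luijken et al. (2019) show that heterogeneous measurement of predictors degrades clinical prediction models. The closest model to ours is the *missingness shift* of Zhou et al. (2023), in which features are replaced by zero at site-specific rates. They derive the off-diagonal moment identity that we take as Assumption 3, and give a consistent plug-in predictor that needs no target labels. They read the relative rates off the frequencies of nonzero entries. That is no longer possible with false positives or additive noise, both of which we allow. They do not give minimax rates.

Much of the measurement error literature instead estimates the regression on error-free features. It uses known corruption parameters (Loh and Wainwright 2012), or validation data and repeated measurements (Carroll et al. 2006). We have none of these, and our target is the best predictor based on the features as recorded.

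### 1.2. Other Related Work

Bastani's approach has been extended to multiple sources, generalized linear models and covariate shift (Li et al. 2022, Tian and Feng 2023, He et al. 2024). These guarantees require a bias that is sparse or small in $\ell_1$ norm. In our model, one noisier feature can make $\|\delta^*\|_1$ of order $\sqrt d$. Zheng et al. (2026) treat sources that lack known subsets of the features. Ha and Chen (2025) also put structure on the mechanism of the shift, and obtain optimal label complexities under low-dimensional causal interventions. They locate the affected directions using unlabeled target data or several sources. We have one source, and our sample size counts every gold record.

Our method borrows several general ideas. Taking imaginary parts of a resolvent equation underlies the Ward identity of random matrix theory (Erdős and Yau 2017). Complex ridge penalties have been studied as regularizers (Kuo and Cohen 2026). A contour weight that vanishes where an estimate deteriorates is a classical device (e.g., Newman 1980). Descent with gradients estimated on fresh batches follows Prasad et al. (2020). To our knowledge, using a complex ridge solution to calibrate unknown gains is new.

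### 1.3. Contributions

1. *Limits of sharing a model:* With one noisier feature, every estimator based on gold data and the proxy coefficients has worst-case error at least of order $\min\{1,d/n_g\}$. Over our full model, this remains true for any proxy summary of $d^2/64$ bits (Theorem 1).
2. *Minimax rate:* We determine the optimal error up to constants, including the logarithm (Theorems 2 and 3). The rate is unchanged if gains may vanish or change sign (Theorem 4).
3. *Computation:* For gains bounded away from zero and positive, we attain this rate in polynomial time, with no sparsity or incoherence assumption on the coefficients or the covariance matrix.

## 2. Problem Formulation

*Preliminaries:* An observation is $z=(y,x)\in\mathbb R^{d+1}$. Coordinate $0$ is the outcome, and the coordinates in $[d]=\{1,\dots,d\}$ are the features. Let $P$ and $G$ be the matrices $\mathbb E[zz^\top]$ in the proxy and gold populations. Let $\Sigma$ be the feature block of $G$. Our target is the best linear predictor
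$$\beta^*=\beta^*_{gold}=\Sigma^{-1}\mathbb E_{gold}[xy].$$
We do not assume that a linear model is correctly specified.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle u,v\rangle=\operatorname{Re}(u^*v)$. The operations $u\circ v$ and $u/v$ are coordinatewise. The last $d$ coordinates of $v\in\mathbb C^{d+1}$ are denoted $v_x$, and $h\in\mathbb C^d$ is identified with $(0,h)$ when needed. The matrix $\operatorname{off}(X)$ is $X$ with its diagonal set to zero.

The set $\operatorname{top}_n(v)$ indexes the $n$ entries of $v$ of largest modulus, or all entries if there are fewer than $n$. Every other entry has squared modulus at most $\|v\|^2/n$. Hence
$$\|v_{S\setminus \operatorname{top}_n(v)}\|\le\sqrt{s/n}\,\|v\|\qquad\text{whenever }|S|\le s.\tag{1}$$

*Data:* We have independent i.i.d. samples of $n_g$ gold and $n_p$ proxy observations. Throughout, $1\le s\le\min\{d,n_g\}$ and $n_g\le n_p$. We write
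$$L=\log\frac{e\min\{d,n_g\}}{s},\qquad \varepsilon^2=\frac{sL}{n_g}+\frac d{n_p}.$$

*Evaluation:* The error of an estimator is $R(\hat\beta)=\sup\mathbb E\|\hat\beta-\beta^*\|^2$. The supremum is over pairs of populations satisfying the assumptions below. Under these assumptions, $\|\hat\beta-\beta^*\|^2$ is within a factor $\kappa$ of the excess squared prediction error.

### 2.1. Assumptions

Fix $\kappa\ge4$. The letters $C,c$ denote positive constants that depend only on $\kappa$ and may change between lines.

**Assumption 1 (Subgaussian).** In both populations, $\mathbb E e^{u^\top z}\le e^{\kappa\|u\|^2/2}$ for all $u\in\mathbb R^{d+1}$.

This implies $\mathbb Ez=0$ and $P,G\preceq\kappa I$. Unknown means can be removed by replacing disjoint pairs of observations $z,z'$ with $(z-z')/\sqrt2$.

**Assumption 2 (Positive-Definite).** $\Sigma\succeq I/\kappa$.

This concerns the population; the gold sample covariance matrix may be singular. Since $\|\Sigma^{1/2}\beta^*\|^2\le\mathbb E_{gold}[y^2]\le\kappa$, we have $\|\beta^*\|\le\kappa$.

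**Assumption 3 (Sparse Miscoding).** There is $a\in[1/\kappa,\kappa]^{d+1}$ with $a_0=1$ such that $S=\{j:a_j\ne1\}$ has at most $s$ elements and
$$G_{jk}=a_ja_kP_{jk}\qquad\text{for all }j\ne k.$$

To see where this comes from, let the outcome $y$ and the true patient characteristics $w$ have the same joint law at both hospitals. Suppose that the recorded features are conditionally independent given $(y,w)$, and that $\mathbb E[x_j\mid y,w]$ is an affine function of $w_j$. Call its slope the *gain*. For a binary code, the gain is the true positive rate minus the false positive rate.

Recording multiplies each off-diagonal covariance by the gains involved. So the identity in Assumption 3 holds, with $a_j$ the ratio of the gold gain to the proxy gain. The diagonals of $P$ and $G$ are left unrelated, so all $d$ noise levels may differ between hospitals.

## 3. Baseline Estimators

Model averaging, ridge regression centered at the proxy, and the two-step joint estimator all access the proxy only through its coefficients. We give these methods the benefit of unlimited proxy data, and allow an additional message.

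A *$B$-bit estimator* is any function of the gold data, the exact vector $\beta^*_{proxy}$, and a message taking at most $2^B$ values. The message may depend arbitrarily on the proxy distribution and the proxy data.

**Theorem 1 (Summary-Based Estimators).** *Let $1\le\ell\le d/4$ be an integer and let $0\le B\le d^2/64$. Every $B$-bit estimator satisfies*
$$R(\hat\beta)\ \ge\ c\,\frac{\ell d}{\ell d+B}\,\min\Big\{1,\frac d{n_g}\Big\}.$$
*The bound holds already for Gaussian populations that differ only by independent $\mathcal N(0,1)$ noise added to $\ell$ gold features. It holds even if the gold hospital knows which features these are.*

The proof is given in Appendix A.1. Take $\ell=1$ and $B=0$. Then a single noisier feature reduces all three baselines to the rate achievable without any proxy. Taking $\ell=\lfloor d/4\rfloor$ shows that no summary of $d^2/64$ bits improves on that rate over the full model.

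## 4. Calibrated Estimator

We now show how to use the proxy covariance matrix.

### 4.1. Definition

For a complex number $\lambda$ of modulus $\rho=1/(8\kappa^3)$, define the population ridge coefficients
$$\beta^\lambda=(\Sigma+\lambda I)^{-1}\Sigma\beta^* .$$
Let $M=2+\lceil\log n_g\rceil$, $\omega=e^{\mathrm i\pi/M}$ and $\lambda_k=\rho\omega^k$. The estimator has two steps.

**Step 1 (proxy data).** Form the sample second-moment matrix of $z$. Lower any eigenvalue above $\kappa$ to $\kappa$, and call the result $\hat P$. Share $N=\operatorname{off}(\hat P)$.

**Step 2 (gold data).** For $k=1,\dots,M-1$, compute an estimate $\hat\beta^{(k)}$ of $\beta^{\lambda_k}$ by the iteration below. Output
$$\hat\beta_{cal}=\frac1M\operatorname{Re}\sum_{k=1}^{M-1}(1-\omega^{2k})\,\hat\beta^{(k)}.\tag{2}$$

*One update:* Fix $\lambda=\lambda_k$ and put $\tau=\operatorname{Im}\lambda>0$. An update takes a vector $\beta\in\mathbb C^d$ with $\|\beta\|\le4\kappa$ and two fresh gold batches, each of size $n\ge s$. Set $\theta=(-1,\beta)$ and $T=\operatorname{top}_n(\beta)\subseteq[d]$.

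(a) *Calibrate.* On the box $\mathcal B=\{\alpha\in[1/\kappa,\kappa]^{d+1}:\alpha_0=1\}$, define
$$F_j(\alpha)=-\operatorname{Im}\big[\bar\theta_j\,(N(\alpha\circ\theta))_j\big]-\frac{\tau|\theta_j|^2}{\alpha_j},\qquad j\in[d].$$
Find $\tilde a\in\mathcal B$ that solves the variational inequality
$$\sum_{j\in[d]}F_j(\tilde a)(\alpha_j-\tilde a_j)\ge0\qquad\text{for all }\alpha\in\mathcal B.\tag{3}$$
Set $\hat a_j=\tilde a_j$ for the $s$ indices $j\in T$ with the largest $|(\tilde a_j-1)\theta_j|$. Set $\hat a_j=1$ elsewhere.

(b) *Choose a direction.* Let $\hat D$ be the diagonal part of the first batch's second-moment matrix. Let $\hat G$ be the second batch's second-moment matrix. Put
$$q=\big[N(\hat a\circ\theta)+((\hat D+\lambda I)\theta)/\hat a\big]_x,\qquad \hat r=(\hat G\theta)_x+\lambda\beta .$$
Let $\mathcal H$ be the set of $h\in\mathbb C^d$ supported on $T$ with $\|h\|\le1$ and $\|h\|_1\le\sqrt{2s}$. For a constant $C_0$, and with $q/\|q\|=0$ if $q=0$, define
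$$\mathcal K=\Big\{v=\frac{C_0}{\tau}\Big(t\frac q{\|q\|}+(Nh)_x+h'\Big):\ t\in[-1,1],\ h,h'\in\mathcal H,\ \|v\|\le1\Big\}.$$
Let $\hat v$ maximize $\langle\hat r,v\rangle$ over $\mathcal K$, and put $\eta=\langle\hat r,\hat v\rangle\ge0$.

(c) *Move.* Set $\beta^+=\beta-\eta\hat v/\kappa$. If $\|\beta^+\|>4\kappa$, reset $\beta^+$ to $0$, as in Bastani's truncated estimator.

The subproblems need not be solved exactly. In (a), it suffices that $\tilde a\in\mathcal B$ and that $\tilde a\circ\theta$ is within $n_g^{-1/2}$ of its value at an exact solution. In (b), it suffices that $\hat v\in\mathcal K$ and that $\eta\ge0$ is within $n_g^{-1/2}$ of the maximum. The proof allows for both tolerances.

*Schedule:* Let $\gamma=1-1/(64\kappa^8)$ and $n_i=\lfloor(1-\gamma)\gamma^in_g/2\rfloor$. Let $K$ be the number of integers $i\ge0$ with $n_i\ge s$. Starting from $\beta=0$, perform $K$ updates with batch sizes $n_{K-1},\dots,n_0$, in that order. The result is $\hat\beta^{(k)}$. This uses at most $n_g$ observations, and the same batches may be used for every $k$.

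Intuitively, the normal equations for $\beta^\lambda$ involve both the unknown gains and the unknown variances. Multiplying the $j$th equation by $\bar\theta_j$ and taking imaginary parts eliminates the variances and leaves $F_j(a)\approx0$. This system is stable when $\tau>0$, so a good iterate yields good gains in (a). Good gains in turn give a small set $\mathcal K$ that contains a descent direction. The price is an error proportional to $1/\tau$, which the weights in (2) cancel.

### 4.2. Main Result

**Theorem 2 (Calibrated Estimator).** *For a suitable $C_0$ depending only on $\kappa$,*
$$R(\hat\beta_{cal})\ \le\ C\min\Big\{1,\ \frac s{n_g}\log\frac{e\min\{d,n_g\}}s+\frac d{n_p}\Big\}.$$
*For fixed $\kappa$, the estimator is computable in a number of arithmetic operations polynomial in $d$, $n_g$ and $n_p$.*

The proof is given in Section 4.4. The next theorem, proved in Appendix A.2, shows that pooling the raw data cannot improve this rate.

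**Theorem 3 (Optimality).** *Every estimator based on both datasets satisfies $R(\hat\beta)\ge c\min\{1,\varepsilon^2\}$.*

### 4.3. Comparison with Baselines

| Information used with the gold data | Squared error (up to constants) | Bound type |
|---|---|---|
| None | $\min\{1,d/n_g\}$ | Lower |
| Exact proxy coefficients | $\min\{1,d/n_g\}$ | Lower |
| Exact coefficients and $d^2/64$ bits | $\min\{1,d/n_g\}$ | Lower |
| Proxy sample covariance ($\hat\beta_{cal}$) | $\min\{1,\ sL/n_g+d/n_p\}$ | Upper |
| All proxy data | $\min\{1,\ sL/n_g+d/n_p\}$ | Lower |

*Table 1: Error under Assumptions 1–3, for $d\ge4$.*

*Sample Complexity:* Consider a small target error $\xi$. The baselines need order $d/\xi$ gold observations, even with exact proxy coefficients. Once $n_p\ge Cd/\xi$, the calibrated estimator needs only
$$n_g=O\big((s/\xi)\log(1/\xi)\big),$$
whatever the value of $d$. No such bound is possible in the sparse bias model. With known proxy coefficients, that model is ordinary sparse regression, where a factor $\log(d/s)$ is unavoidable (Raskutti et al. 2011).

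### 4.4. Proof of Theorem 2

Let $\nu=\|\hat P-P\|$, let $A=\operatorname{diag}(a)$, and let $D$ be the diagonal part of $G$. Both $\hat P$ and its diagonal part lie between $0$ and $\kappa I$, so $\|N\|\le\kappa$. By Assumption 3,
$$G=ANA+D+E,\qquad E=A\operatorname{off}(P-\hat P)A,\qquad\|E\|\le2\kappa^2\nu .\tag{4}$$

We first analyze one update. Its population residual is
$$r=(G\theta)_x+\lambda\beta=(\Sigma+\lambda I)(\beta-\beta^\lambda).$$
Substituting (4) and dividing by $a_j$ gives
$$\frac{r_j-(E\theta)_j}{a_j}=(N(a\circ\theta))_j+\frac{(D_{jj}+\lambda)\theta_j}{a_j},\qquad j\in[d].\tag{5}$$

**Lemma 1 (Calibration).** *Problem (3) has a solution, and every exact solution satisfies*
$$\|(\tilde a-a)\circ\theta\|\le\frac{\kappa^3}\tau\big(\|r\|+\|E\theta\|\big).$$
*The tolerance of Section 4.1 can be reached with $C\tau^{-2}\log(en_g)$ multiplications by $N$.*

*Proof.* Take $\alpha,\alpha'\in\mathcal B$ and put $u=(\alpha-\alpha')\circ\theta$. Then $u_0=0$. Since $N$ is real and symmetric, $u^*Nu$ is real. Therefore
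$$\sum_{j\in[d]}(\alpha_j-\alpha_j')\big(F_j(\alpha)-F_j(\alpha')\big)=-\operatorname{Im}(u^*Nu)+\tau\sum_{j\in[d]}\frac{|u_j|^2}{\alpha_j\alpha_j'}\ \ge\ \frac\tau{\kappa^2}\|u\|^2.\tag{6}$$

Coordinates with $\theta_j=0$ play no role in (3), so we fix them at $1$. On the others, change variables to $w_j=|\theta_j|\alpha_j$ and let $f_j(w)=F_j(\alpha)/|\theta_j|$. By (6), $f$ is strongly monotone with constant $\mu=\tau/\kappa^2$. It is Lipschitz with constant $\|N\|+\tau\kappa^2\le2\kappa$.

Consider the map that sends $w$ to the projection of $w-\mu f(w)/(4\kappa^2)$ onto the rescaled box. It is a contraction with factor $(1-\mu^2/(4\kappa^2))^{1/2}$, and its fixed point solves (3). This is the standard projection method (Facchinei and Pang 2003). The rescaled box has diameter at most $4\kappa^2$, which gives the iteration count.

Next, multiply (5) by $\bar\theta_j$ and take imaginary parts. Since $D_{jj}$ is real,
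$$F_j(a)=-\operatorname{Im}\big[\bar\theta_j\,(r_j-(E\theta)_j)\big]/a_j .$$
Apply (6) with $\alpha=a$ and $\alpha'=\tilde a$. By (3) and Cauchy–Schwarz,
$$\frac\tau{\kappa^2}\|u\|^2\le\sum_{j\in[d]}(a_j-\tilde a_j)F_j(a)\le\kappa\|u\|\big(\|r\|+\|E\theta\|\big).\qquad\square$$

Lemma 1 controls each gain in proportion to the weight that the current predictor puts on its feature. It takes the place of a compatibility condition.

We now define two error terms:
$$\sigma=\sqrt{s/n}+\nu+\|(\hat D-D)\theta\|,\qquad Z=\max_{v\in\mathcal K}|\langle\hat r-r,v\rangle| .$$
Both numerical tolerances are at most $\sigma$.

**Lemma 2 (Descent Direction).** *If $C_0$ is large enough, then $\max_{v\in\mathcal K}\langle r,v\rangle\ge\|r\|/\kappa^2-C\sigma$.*

*Proof.* Let $a'$ equal $a$ on $T$ and $1$ elsewhere. Define
$$h=\big[(a'-\hat a)\circ\theta\big]_x,\qquad h'=\big[(1/a'-1/\hat a)\circ((D+\lambda I)\theta)\big]_x .$$
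Both vectors are supported on at most $2s$ coordinates of $T$.

By construction, $(\hat a-1)\circ\theta$ is a best $s$-sparse approximation of $((\tilde a-1)\circ\theta)_T$. The vector $(a'-1)\circ\theta$ is also $s$-sparse. The triangle inequality and Lemma 1 therefore give
$$\|h\|\le2\|(\tilde a-a)\circ\theta\|\le C(\|r\|+\sigma)/\tau,\qquad \|h'\|\le2\kappa^3\|h\| .$$

Now set
$$v_0=q+(Nh)_x+h'=\big[N(a'\circ\theta)+((D+\lambda I)\theta)/a'+((\hat D-D)\theta)/\hat a\big]_x .$$
The vectors $a'$ and $a$ differ only on $S\setminus T$, and $\|\beta_{S\setminus T}\|\le4\kappa\sqrt{s/n}$ by (1). Comparing with (5), we obtain
$$\|v_0-r/a_x\|\le C_1\sigma$$
for a constant $C_1\ge1$.

Let $\Lambda=\kappa\|r\|+C_1\sigma$. Then $\|v_0\|\le\Lambda$ and $\|r\|+\sigma\le\Lambda$. Hence $h$, $h'$ and $q=v_0-(Nh)_x-h'$ all have norm at most $C\Lambda/\tau$. This constant $C$ does not depend on $C_0$, and we take $C_0\ge C$. Since $h$ and $h'$ are $2s$-sparse, it follows that $v_0/\Lambda\in\mathcal K$.

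Finally, $\langle r,r/a_x\rangle\ge\|r\|^2/\kappa$, because every gain lies in $(0,\kappa]$. Thus
$$\Big\langle r,\frac{v_0}\Lambda\Big\rangle\ \ge\ \frac{\|r\|^2/\kappa-C_1\sigma\|r\|}{\kappa\|r\|+C_1\sigma}\ \ge\ \frac{\|r\|}{\kappa^2}-\Big(\frac1{\kappa^3}+\frac1\kappa\Big)C_1\sigma.\qquad\square$$

The lemma approximates $r/a_x$ in place of $r$. This spares us from locating miscoded features outside $T$, which is why no $\log d$ appears in the next lemma. Its proof is given in Appendix B.

**Lemma 3 (Noise).** $\mathbb E\sigma^2+\tau^2\,\mathbb EZ^2\le C(sL/n+d/n_p)$.

We measure progress by $\Phi(\beta)=\|\Sigma^{1/2}(\beta-\beta^\lambda)\|^2$.

**Lemma 4 (Contraction).** *We have $\Phi(0)\le4\kappa$ and $\Phi(\beta^+)\le\gamma^2\Phi(\beta)+C(\sigma+Z)^2$.*

*Proof.* Since $\|\lambda\Sigma^{-1}\|\le1/2$,
$$\|\Sigma^{1/2}\beta^\lambda\|=\|(I+\lambda\Sigma^{-1})^{-1}\Sigma^{1/2}\beta^*\|\le2\sqrt\kappa .$$
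This is the first claim. It also shows that any vector of norm above $4\kappa$ has $\Phi>4\kappa$. So the reset in (c) can only decrease $\Phi$, and we may ignore it.

Let $\Delta=\beta-\beta^\lambda$. By Lemma 2 and the choice of $\hat v$, we have $\|r\|\le\kappa^2(\eta+\zeta)$ with $\zeta=Z+C\sigma$. Since $r=(\Sigma+\lambda I)\Delta$,
$$\|\Delta\|\le2\kappa\|r\|\le2\kappa^3(\eta+\zeta).\tag{7}$$
Using $\Sigma\Delta=r-\lambda\Delta$, $\|\hat v\|\le1$ and $|\lambda|=1/(8\kappa^3)$, we get
$$\langle\Sigma\Delta,\hat v\rangle\ge\eta-Z-\frac{\eta+\zeta}4\ge\frac{3\eta-5\zeta}4 .$$
Expanding the square and using $\hat v^*\Sigma\hat v\le\kappa$ yields
$$\Phi(\beta^+)\le\Phi(\beta)-\frac{\eta(3\eta-5\zeta)}{2\kappa}+\frac{\eta^2}\kappa\le\Phi(\beta)-\frac{\eta^2}{4\kappa}+\frac{25\zeta^2}{4\kappa}.$$
By (7), $\Phi(\beta)\le\kappa\|\Delta\|^2\le8\kappa^7(\eta^2+\zeta^2)$. Substituting for $\eta^2$ gives
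$$\Phi(\beta^+)\le\Big(1-\frac1{32\kappa^8}\Big)\Phi(\beta)+C\zeta^2,$$
and $1-1/(32\kappa^8)\le\gamma^2$. $\square$

*Proof of Theorem 2.* The schedule satisfies $n_i\ge c\gamma^in_g$ for $i<K$, and $\gamma^K\le Cs/n_g$. Write $\tau_k=\operatorname{Im}\lambda_k$. Iterating Lemma 4 and applying Lemma 3,
$$\mathbb E\|\hat\beta^{(k)}-\beta^{\lambda_k}\|^2\le C\gamma^{2K}+\frac C{\tau_k^2}\sum_{i<K}\gamma^{2i}\Big(\frac{sL}{\gamma^in_g}+\frac d{n_p}\Big)\le\frac{C\varepsilon^2}{\tau_k^2}.\tag{8}$$

Let $\bar\beta$ be the right side of (2) with each $\hat\beta^{(k)}$ replaced by $\beta^{\lambda_k}$. The weights satisfy $|1-\omega^{2k}|=2\tau_k/\rho$. So Minkowski's inequality and (8) give $\mathbb E\|\hat\beta_{cal}-\bar\beta\|^2\le C\varepsilon^2$.

It remains to compare $\bar\beta$ with $\beta^*$. The weights vanish at $k=0$ and $k=M$, and conjugating $\lambda$ conjugates $\beta^\lambda$. Expanding $\beta^\lambda=\sum_{j\ge0}(-\lambda)^j\Sigma^{-j}\beta^*$, we find
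$$\bar\beta=\frac1{2M}\sum_{k=0}^{2M-1}(1-\omega^{2k})\beta^{\lambda_k}=\sum_{j\ge0}(-\rho)^j\Sigma^{-j}\beta^*\,\big(\mathbf 1[2M\mid j]-\mathbf 1[2M\mid j+2]\big).$$
The term $j=0$ equals $\beta^*$, and the terms with $0<j<2M-2$ vanish. Since $\rho\|\Sigma^{-1}\|\le1/8$, we get $\|\bar\beta-\beta^*\|\le C/n_g$. Hence $R(\hat\beta_{cal})\le C\varepsilon^2$. We also have $\|\hat\beta_{cal}\|\le8\kappa$, so $R(\hat\beta_{cal})\le C$.

For the running time, there are $O(\log^2(en_g))$ updates, and $\tau_k\ge c/\log(en_g)$. Part (a) is covered by Lemma 1. Part (b) is a second-order cone program in $(t,h,h')$. Its feasible set is bounded and contains a ball of inverse-polynomial radius around the origin. It can therefore be solved to the stated tolerance in polynomial time. $\square$

### 4.5. Vanishing and Reversed Gains

A gold feature may be pure noise ($a_j=0$), or its coding may be reversed ($a_j<0$). The outcome may also be on a different scale ($a_0\ne1$). The proof above does not cover these cases, but they have no statistical cost.

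**Theorem 4 (General Gains).** *Relax Assumption 3 to allow any $a\in[-\kappa,\kappa]^{d+1}$ with at most $s$ entries different from $1$. The minimax error is still of order $\min\{1,\varepsilon^2\}$.*

The proof is given in Appendix C. It uses an exhaustive search that is exponential in $s$.

### 4.6. Remarks

*What to publish:* The proof uses the proxy data only through a matrix $0\preceq\hat P\preceq\kappa I$, independent of the gold data, and its error $\nu$. Rounding $\hat P$ to an operator-norm $\varepsilon$-net of this set preserves the rate. For $\varepsilon\le1$, this gives a message of $O(d^2\log(e/\varepsilon))$ bits. The quadratic message length in Theorem 1 is thus tight up to a logarithm.

*Tuning:* The estimator needs upper bounds on $s$ and $\kappa$. It does not need $S$, the gains or the noise levels. We have not optimized the constants, which are large, and we report no experiments.

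## 5. Discussion and Conclusions

Sparse bias and sparse miscoding are different models, and neither contains the other. If a few *effects* differ between sites, a published coefficient vector is a good basis for transfer. If a few *measurements* differ, the same vector can be of no help in the worst case. The proxy site should then publish its covariance matrix, which lets the gold site adapt with a sample size independent of the number of features.

Our guarantees concern linear prediction with well-conditioned features, and they assume that the sites differ only in how they record. It remains open whether Theorem 4 can be attained in polynomial time. Other natural directions are logistic prediction and models in which both effects and measurements change.

## Appendix A: Lower Bounds

We use a standard form of Fano's inequality. We also use the fact that mutual information is at most the average Kullback–Leibler divergence to any fixed distribution.

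**Lemma 5.** *Let $V$ be uniform on $[b]^m$ with $b\ge2$, and suppose $I(V;W)\le\frac m4\log b$. Then any estimate of $V$ based on $W$ gets at least $m/10$ coordinates wrong in expectation.*

*Proof.* Let $\bar p$ be the average error probability over the coordinates, and let $H_2$ be the binary entropy in nats. Coordinatewise Fano and concavity give
$$\tfrac34\log b\le H(V\mid W)/m\le H_2(\bar p)+\bar p\log b .$$
If $\bar p<0.1$, then $H_2(\bar p)<0.33<\frac12\log b$, a contradiction. $\square$

### A.1. Proof of Theorem 1

*Construction.* Let $k=\max\{2\ell,\lceil16B/d\rceil\}$ and $p=d-k$. Then $k\le d/2\le p$ and $B\le pk/8$. Draw $U$ uniformly from $\{\pm t\}^{p\times k}$, where $t^2=c_1/\max\{d,n_g\}$.

For an absolute constant $C_2$, the event $\mathcal E=\{\|U\|\le C_2t\sqrt d\}$ has probability at least $0.95$ (Vershynin 2018, Theorem 4.4.5). Choose $c_1\le1/8$ so that $C_2^2c_1\le1$ and $C_2^6c_1^2\le1/200$.

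The proxy features are $x=(x',x'')\in\mathbb R^k\times\mathbb R^p$, with
$$x'\sim\mathcal N(0,I_k),\qquad x''=Ux'+\mathcal N(0,I_p),\qquad y=\mathbf 1^\top x'/\sqrt k+\mathcal N(0,1).$$
All noise terms are independent. For $J\subseteq[k]$ with $|J|=\ell$, the gold population adds independent $\mathcal N(0,1)$ noise to the recorded coordinates $x'_J$. Thus $a=\mathbf 1$. The vector $\beta^*_{proxy}=(\mathbf 1/\sqrt k,0)$ does not depend on $U$.

On $\mathcal E$ we have $\|U\|\le1$. In either population, $x'$ then contributes at most $3I$ to the covariance of $z$, and the noise terms contribute at most $I$. Moreover, $\Sigma\succeq QQ^\top$ for $Q=\begin{pmatrix}I&0\\U&I\end{pmatrix}$, and $\|Q^{-1}\|\le2$. So Assumptions 1–3 hold with $\kappa=4$. Off $\mathcal E$, define the message arbitrarily.

Let $b_J$ be $2\sqrt k$ times the last $p$ coordinates of $\beta^*$. Let $U_J$ consist of the columns of $U$ in $J$. Given the gold features, the noiseless $x'_J$ has conditional precision $2I+U_J^\top U_J$. Its conditional mean has coefficient $(2I+U_J^\top U_J)^{-1}U_J^\top$ on $x''$. Hence
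$$b_J=U_J\big(I+\tfrac12U_J^\top U_J\big)^{-1}\mathbf 1 .$$
Writing $\mathbf 1_J$ for the indicator vector of $J$, we have on $\mathcal E$
$$\|b_J-U\mathbf 1_J\|^2\le\ell\|U\|^6/4\le\ell dt^2/800.\tag{9}$$

*Information.* Let $W$ consist of the message, $n_g$ fresh draws from the proxy law, and an independent array of standard normals. From $W$ we can form a gold sample for every $J$. Each draw has divergence $pkt^2/2$ from the law with $U=0$. Therefore
$$I(U;W)\le n_gpkt^2/2+B\log2\le\tfrac14pk\log2 .$$

*Reduction.* Run the estimator on each of these gold samples to get estimates $\hat b_J$ of $b_J$. Let $\operatorname{avg}$ denote the average over $J$. Let $\hat U$ minimize $\operatorname{avg}\|\hat b_J-U'\mathbf 1_J\|^2$ over $U'\in\{\pm t\}^{p\times k}$. We have
$$\operatorname{avg}\mathbf 1_J\mathbf 1_J^\top\succeq\frac{\ell(k-\ell)}{k(k-1)}I\succeq\frac\ell{2k}I .$$
By the triangle inequality and the minimality of $\hat U$,
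$$\frac\ell{2k}\|\hat U-U\|_F^2\le4\operatorname{avg}\|\hat b_J-U\mathbf 1_J\|^2 .$$

Lemma 5 gives $\mathbb E[\mathbf 1_{\mathcal E}\|\hat U-U\|_F^2]\ge4t^2pk(0.1-0.05)$. It follows that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{avg}\|\hat b_J-U\mathbf 1_J\|^2\big]\ge\ell dt^2/80 .$$
Combining this with (9),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{avg}\|\hat b_J-b_J\|^2\big]\ge\ell dt^2\Big(\frac1{160}-\frac1{800}\Big)=\frac{\ell dt^2}{200}.$$
So some admissible pair $(U,J)$ has error at least $\ell dt^2/(800k)$. Since $k\le16(\ell+B/d)$, the theorem follows. $\square$

### A.2. Proof of Theorem 3

We bound the two terms separately. In both constructions, the proxy has $x\sim\mathcal N(0,I)$ and $y=x^\top\beta+\mathcal N(0,1)$ with $\|\beta\|\le1$. Both satisfy Assumptions 1–3 with $\kappa=4$.

*Proxy term.* Let the two populations coincide. Draw $\beta$ uniformly from $\{\pm t\}^d$, with $t^2=1/(8\max\{d,n_p\})$. There are at most $2n_p$ observations, so the information is at most $n_pdt^2\le\frac d4\log2$. By Lemma 5, the error is at least $dt^2/10\ge c\min\{1,d/n_p\}$.

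*Gold term.* Put
$$b=\big\lfloor\min\{d/s,\sqrt{n_g/s}\}\big\rfloor\ge1,\qquad t^2=\frac{\log(b+1)}{2n_g}.$$
Let $\beta$ equal $t$ on $s$ disjoint blocks of $b$ coordinates, and $0$ elsewhere. Then $\|\beta\|^2\le sb^2/(2n_g)\le1/2$. The proxy law is fixed, so the proxy data carry no information.

Independently in each block, choose uniformly among $b+1$ options: miscode one of its $b$ features, or none. A miscoded feature is recorded as $x_j/2+\mathcal N(0,3/4)$.

The gold features are again $\mathcal N(0,I)$. The gold coefficients equal $t/2$ on $S$ and agree with $\beta$ elsewhere. The residual variance is $1+3|S|t^2/4$. So the divergence of one gold observation from the proxy law is at most
$$\tfrac12\big(|S|t^2/4+3|S|t^2/4\big)\le st^2/2 .$$
The total information is thus at most $\frac s4\log(b+1)$.

Distinct options in a block give coefficient vectors at distance at least $t/2$. Decoding each block to its nearest option and applying Lemma 5, the error is at least $st^2/160$. Finally, $b+1\ge\max\{2,\sqrt{\min\{d,n_g\}/s}\}$, so $\log(b+1)\ge L/4$. The error is therefore at least $csL/n_g$.

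The larger of the two bounds is at least $c\min\{1,\varepsilon^2\}$. $\square$

## Appendix B: Proof of Lemma 3

Products of subgaussian variables are subexponential. Apply Bernstein's inequality (Vershynin 2018, Section 2.8) to real and imaginary parts. For fixed $u,v\in\mathbb C^{d+1}$, a batch of size $n$ and any $t\ge0$, this gives
$$\Pr\Big[|u^*(\hat G-G)v|>C\|u\|\|v\|\big(\sqrt{t/n}+t/n\big)\Big]\le8e^{-t}.\tag{10}$$
The same inequality holds for the proxy sample.

*The term $\sigma$.* Let $\bar P$ be the proxy second-moment matrix before its eigenvalues are lowered. Since $P\preceq\kappa I$, we have $\|\hat P-\bar P\|\le\|\bar P-P\|$. Hence $\nu\le\min\{\kappa,2\|\bar P-P\|\}$.

Apply (10) on a $1/4$-net of the unit sphere, of size at most $9^{d+1}$. This gives $\mathbb E\|\bar P-P\|^2\le Cd/n_p$ when $d\le n_p$. Thus $\mathbb E\nu^2\le Cd/n_p$ in all cases.

The vector $\theta$ is bounded and independent of the current batches. Conditionally on $\theta$,
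$$\mathbb E\|(\hat D-D)\theta\|^2=\sum_j|\theta_j|^2\operatorname{Var}(z_j^2)/n\le C/n .$$

*The term $Z$.* Condition on the proxy data, the earlier updates and the first batch. This fixes $\theta$, $T$, $q$ and $\mathcal K$. Put $g=\hat r-r=((\hat G-G)\theta)_x$.

For a vector $w$, let $\|w\|_{(s)}$ be the Euclidean norm of its $s$ largest entries within $T$. Its other entries in $T$ have modulus at most $\|w\|_{(s)}/\sqrt s$. So $|\langle w,h\rangle|\le3\|w\|_{(s)}$ for $h\in\mathcal H$, and
$$Z\le\frac{C_0}\tau\Big(\big|\langle g,q/\|q\|\rangle\big|+3\|(Ng)_x\|_{(s)}+3\|g\|_{(s)}\Big).$$
The first term in parentheses has second moment at most $C/n$, by (10).

Now let $w$ be $g$ or $(Ng)_x$. Each $w_j$ has the form $u^*(\hat G-G)\theta$ with $\|u\|\le\kappa$. By (10), $|w_j|^2\le C(t_j/n+t_j^2/n^2)$ for random variables $t_j\ge0$ with $\Pr[t_j>t]\le8e^{-t}$.

Let $L_n=\log(e|T|/s)$, so that $1\le L_n\le\min\{L,n\}$. Then $|w_j|^2\le(C/n)\big(L_n+(t_j-L_n)_+^2\big)$. Consequently,
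$$\mathbb E\|w\|_{(s)}^2\le\frac Cn\Big(sL_n+\sum_{j\in T}\mathbb E(t_j-L_n)_+^2\Big)\le\frac Cn\big(sL_n+16|T|e^{-L_n}\big)\le\frac{CsL}n.\qquad\square$$

## Appendix C: Proof of Theorem 4

The lower bound follows from Theorem 3. For the upper bound, note that (4) still holds. We first estimate $G\theta$ for a given real $\theta=(-1,\beta)$ with $\|\beta\|\le\kappa$. We use one fresh batch of size $n\ge s$, with second-moment matrix $\hat G$ and diagonal part $\hat D$.

*Candidate supports.* Let $T=\operatorname{top}_n(\theta)$. Let $\mathcal U$ be a $\sqrt{s/n}$-net of the $s$-sparse vectors supported on $T$ with norm at most $(\kappa+1)\|\theta\|$. A volume bound allows $\log|\mathcal U|\le Cs\log(en/s)$.

Let $\mathcal J$ consist of all sets $J$ with $|J|\le s$ and
$$J\subseteq T\cup\operatorname{top}_n(N(\theta+u))\quad\text{for some }u\in\mathcal U .$$
We can count these sets either through $\mathcal U$ or as subsets of $\{0,\dots,d\}$. This gives $\log|\mathcal J|\le Cs\log(e\min\{d,n\}/s)$. Put $V_J=\operatorname{span}\{e_j,Ne_j:j\in J\}$.

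*Approximation.* By (4),
$$f:=\operatorname{off}(G)\theta-N\theta=N(A-I)\theta+(A-I)NA\theta+E\theta .$$
Choose $u\in\mathcal U$ within $\sqrt{s/n}$ of $((A-I)\theta)_T$. By (1), $\|\theta+u-A\theta\|\le C\sqrt{s/n}$.

Take $J=S\cap\big(T\cup\operatorname{top}_n(N(\theta+u))\big)$, which belongs to $\mathcal J$. By (1) again, both $\theta$ and $NA\theta$ have norm at most $C\sqrt{s/n}$ on $S\setminus J$. Hence some $f_0\in V_J$ satisfies
$$\|f-f_0\|\le C\big(\sqrt{s/n}+\nu\big).$$

*Estimation.* We observe $\operatorname{off}(\hat G)\theta-N\theta=f+g$, where $g=(\hat G-G)\theta-(\hat D-D)\theta$. Let $\hat f$ be a nearest point to $f+g$ in $\bigcup_{J'\in\mathcal J}V_{J'}$. Comparing $\hat f$ with $f_0$ gives
$$\|\hat f-f_0\|^2\le2\langle\hat f-f_0,\,f-f_0+g\rangle .$$
Writing $\Pi_V$ for orthogonal projection onto $V$, we conclude that
$$\|\hat f-f_0\|\le2\|f-f_0\|+2\|(\hat D-D)\theta\|+2\max_{J'\in\mathcal J}\|\Pi_{V_J+V_{J'}}(\hat G-G)\theta\| .$$

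Each space $V_J+V_{J'}$ has dimension at most $4s$ and is independent of the batch. Take a $1/2$-net of the unit sphere of each. The logarithm of the total number of net points is at most $Cs\log(e\min\{d,n\}/s)\le Cn$. By (10) and a union bound, the maximum above has second moment at most $CsL/n$.

Together with the bounds in Appendix B, this shows that $\hat w=N\theta+\hat f+\hat D\theta$ satisfies
$$\mathbb E\|\hat w-G\theta\|^2\le C(sL/n+d/n_p).$$

*Iteration.* Let $\beta^+$ be the projection of $\beta-\hat w_x/\kappa$ onto the ball of radius $\kappa$. We have $(G\theta)_x=\Sigma(\beta-\beta^*)$ and $\|I-\Sigma/\kappa\|\le1-\kappa^{-2}$. By convexity of the square,
$$\|\beta^+-\beta^*\|^2\le(1-\kappa^{-2})\|\beta-\beta^*\|^2+\|\hat w-G\theta\|^2 .$$
Run this update from $\beta=0$ with the schedule of Section 4.1. Since $1-\kappa^{-2}\le\gamma^2$, the summation in (8) bounds the error by $C\varepsilon^2$. The error is also at most $4\kappa^2$. $\square$
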